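\documentclass[11pt,journal,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Service-Repeat Priority Queueing for Cognitive Radio Links: Stability Region, Mean Delay and the Value of Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study priority queueing on a cognitive radio link where an interrupted packet must be sent again from its beginning. There are $N$ Poisson traffic classes with arbitrary packet length distributions. The channel cycles, each an operating period followed by an interruption, are i.i.d.\ with finite variance and are otherwise arbitrary. Schedulers know the packet lengths and the distributions, and are compared in steady state. We first determine, up to its boundary, the region of arrival rates in which finite mean system times are achievable. We then show that linear constraints approximately describe the achievable system times. Given any causal scheduler, and after reducing the arrival rates by a fraction $\eps$, an explicit scheduler that preempts only at channel failures gives every class a mean system time of at most $O(N\eps^{-4})$ times the sum of its original value and the mean residual cycle. The constant is universal. On a link $3.15$ times faster, such a guarantee holds with factor $O(N)$ and no rate reduction, even against a scheduler that knows all future interruptions. In the worst case over the distributions, a speedup below $2.21$ does not even ensure stability, and for non-preemptive schedulers no speedup does. With speedup $1+\delta$, the largest fraction of the clairvoyant load that can always be carried is asymptotic to $\delta/\ln(1/\delta)$ as $\delta\to0$.
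\end{abstract}

\section{Introduction}

A cognitive radio (CR) link using opportunistic spectrum access alternates between operating periods and interruptions. When it carries several traffic classes, its designer needs to know how much traffic it can support, which delays the classes can be offered, and which service discipline achieves them.

Azarfar, Frigon and Sans\`o~\cite{azarfar} analyzed four priority disciplines for such a link when an interrupted packet resumes where it stopped. One of them, \emph{preemption in case of failure}, uses the interruptions as opportunities to change the packet in service. They left open the case of \emph{service repeat}, in which the interrupted packet must be sent again in full, and the case of channels with different rates.

Service repeat changes the nature of the problem. Work is no longer conserved, and the chance that a transmission succeeds depends on how long the channel has already been operating. The discipline therefore affects the capacity of the link, and advance knowledge of the interruptions becomes valuable. Our objective is to find the limits of such a link over all disciplines, and to measure what that knowledge is worth.

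\subsection{Related Work}

Gaver~\cite{gaver} analyzed resume and repeat service, including priorities, for exponential operating periods. Federgruen and Green~\cite{federgruen} considered general periods with resume service. Under repeat service, the completion time of a single packet can be heavy tailed even when its length is not~\cite{tan,asmussen}. Jelenkovi\'c and Skiani~\cite{skiani} proved that processor sharing is then always unstable, derived the stability condition of first-come-first-served (FCFS) service for Poisson failures, and recommended serving one job at a time. These works evaluate given disciplines.

For finitely many packet lengths, a stability region can be obtained in the manner of Tassiulas and Ephremides~\cite{tassiulas}, with one queue per length. General delay bounds for such systems, including those of~\cite{shah}, grow with the number of queues or resource constraints. Here both can be infinite.

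The closest work on the value of foresight concerns adversarial jamming~\cite{anta,jurdzinski,bohm}. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{bohm} gave a deterministic algorithm that, on a link $4$ times faster, delivers as much data as the offline optimum, up to a constant depending on the packet lengths. They showed that deterministic algorithms need a speedup of at least $2.618$. They also review results on maximum latency for particular rules and for two packet lengths. Our channel is random with a known distribution, so our constant $3.15$ does not improve their theorem. In exchange, we control the mean delay of every class for arbitrary length distributions.

\subsection{Contributions}

We describe a scheduler by a \emph{plan}, which gives each packet an interval of channel ages in which to be transmitted. The load and the nominal delays of a plan are linear in it. For the model of Section~\ref{sec:model} we prove the following.
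\begin{itemize}
\item Every plan with load at most $1-\eps$ can be implemented by preempting only at failures. Each class receives at most $O(N\eps^{-3})$ times its nominal delay, plus $5/\eps$ mean residual cycles (Theorem~\ref{th:plan}).
\item Plans determine the stability region up to its boundary (Theorem~\ref{th:region}). They also determine the achievable class delays, up to an $\eps$ fraction of the load, a factor $O(N\eps^{-4})$ and an additive residual cycle (Theorem~\ref{th:causal}).
\item The same delay guarantee holds against clairvoyant schedulers on a faster link, and a speedup of $3.15$ carries their entire load (Theorem~\ref{th:speed}). The worst-case exchange rate between speed and load is found within a factor $e$ at every speedup, and with its exact constant as the speedup tends to one (Theorem~\ref{th:limits}).
\item Preemption is essential. No fixed speedup lets causal non-preemptive schedulers carry a fixed fraction of the clairvoyant load in all systems (Theorem~\ref{th:non}).
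\end{itemize}
The proofs adapt several known ideas: the queueing arguments of Kingman~\cite{kingman} and Loynes~\cite{loynes}, the integral identity between work and queue length of~\cite{scully}, linear grouping from bin packing~\cite{vega}, geometric schedules from contract scheduling~\cite{russell}, and positive definite bounds in the style of Delsarte~\cite{delsarte}.

Section~\ref{sec:model} presents the model. Section~\ref{sec:single} proves three lemmas on a single class, which Section~\ref{sec:priority} applies to priority queueing. Section~\ref{sec:foresight} treats clairvoyant scheduling, Section~\ref{sec:types} treats channels with different rates, and Section~\ref{sec:conclusion} concludes.

\section{Cognitive Radio Queue Model}
\label{sec:model}

Cycle $n$ consists of an operating period $Y_n>0$, which ends with a failure, followed by an interruption $R_n\ge0$. The pairs $(Y_n,R_n)$ are i.i.d.\ copies of $(Y,R)$, and the channel is stationary. We assume that $C=Y+R$ has a finite second moment and write
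\begin{equation}
S(t)=Pr(Y\ge t),\qquad c=E[C],\qquad \Delta=\frac{E[C^2]}{2c}.
\end{equation}
Thus $\Delta$ is the mean residual cycle. The \emph{age} of an operating channel is the time since its current period began.

Packets of class $i=1,\dots,N$ arrive as a Poisson process of rate $\lambda_i>0$ and have i.i.d.\ lengths $T_i>0$, known on arrival. The classes and the channel are independent. One packet is transmitted at a time. A packet of length $T$ is delivered when it has been transmitted throughout an age interval $(B-T,B]$ of a single period. On a link with \emph{speedup} $\sigma$, every length is divided by $\sigma$.

A scheduler has a \emph{steady state} if it delivers every packet and its transmissions are jointly stationary with the arrivals and the channel. The system time of a typical class $i$ packet is denoted by $D_i$. We use the standard exchange formula between packets and cycles~\cite{baccelli}: for every nonnegative quantity $\chi$ attached to deliveries,
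\begin{equation}
c\lambda_iE[\chi\text{ of a typical class $i$ packet}]
=E\Big[\sum_{\text{class $i$ deliveries in a typical cycle}}\chi\Big].
\label{eq:exchange}
\end{equation}
We distinguish four kinds of scheduler. All of them may idle and randomize.
\begin{itemize}
\item A \emph{clairvoyant} scheduler is unrestricted. It may know all future arrivals and failures.
\item A \emph{causal} scheduler does not know when the current period will end. Formally, a typical period has a $\sigma$-field $\mathcal G$, independent of its length $Y$, which contains the earlier history and determines the list of complete transmissions that would be made if the period never ended. The entries ending by age $Y$ are the deliveries. Every scheduler that observes only the past is causal: let $\mathcal G$ be generated by the earlier history, all arrivals and the scheduler's random choices.
\item A \emph{failure-preemptive} (FP) scheduler is causal and never aborts a transmission. A packet can then lose the link only at a failure. This is the preemption rule of~\cite{azarfar}, but we allow the priorities to depend on the age.
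\item A \emph{non-preemptive} scheduler is an FP scheduler that, having started a packet, starts no other until that packet is delivered.
\end{itemize}

A \emph{plan} specifies, for each class, a joint distribution of the length $T_i$ and an end age $B_i\ge T_i$ with $S(B_i)>0$. Put
\begin{equation}
I_i=(B_i-T_i,B_i],\qquad H_i=\frac1{S(B_i)}.
\end{equation}
A packet that is always given the interval $I_i$ needs it in $H_i$ cycles on average. We therefore call $cE[H_i]$ the \emph{nominal delay} of class $i$. The fraction of cycles in which age $t>0$ must be reserved is
\begin{equation}
\rho(t)=\sum_{i=1}^N\rho_i(t),\qquad \rho_i(t)=c\lambda_iE[H_i;\,t\in I_i].
\end{equation}
The \emph{load} of the plan is $\sup_t\rho(t)$.

\section{Single Traffic Class Analysis}
\label{sec:single}

A separate queue for each possible interval would be useless, since there may be infinitely many. We first bound the delay of one queue holding packets with very different success probabilities. We then show that a few such queues suffice for a class. The last lemma gives a lower bound on delay.

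\subsection{A queue with a fixed share of the cycles}

\begin{lemma}
\label{lem:queue}
Let packets arrive as a Poisson process of rate $\lambda$, independent of the channel, with i.i.d.\ marks that determine a number $H\ge1$. In each cycle, consider only the packet with the smallest $H$ among those present at its start, with ties broken by arrival time. Suppose that this packet is delivered in the cycle with probability $\phi/H$, on an event determined by its mark, the current cycle and fresh independent randomness. If $\mu=c\lambda E[H]<\phi$, the queue has a steady state with
\begin{equation}
\lambda E[D]\le\frac{\mu}{\phi-\mu}\,(1+\lambda\Delta)+\lambda\Delta.
\label{eq:queue}
\end{equation}
\end{lemma}

\begin{IEEEproof}
One cycle preserves inclusion between two sets of waiting packets. Indeed, the first packet of the larger set is either first in the smaller set or absent from it. Hence, if the queue starts empty at cycle $-n$, the set waiting at cycle $0$ increases with $n$. Let $Q$ be the size of the limiting set.

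Fix $u>0$ and start the queue empty at cycle $0$. Let $W_n$ be the sum of $H$ over the packets with $H\le u$ waiting at the start of cycle $n$. Then $W_{n+1}=W_n-X_n+A_n$, where $X_n$ and $A_n$ are the corresponding sums over the departures and arrivals of that cycle. Put
\[
\mu(u)=c\lambda E[H;H\le u],\qquad v(u)=c\lambda E[H^2;H\le u].
\]
The variable $A_n$ is independent of $W_n$, with $E[A_n]=\mu(u)$ and $E[A_n^2]=v(u)+2\mu(u)^2\Delta/c$. Given the waiting packets, $X_n$ has mean $\phi$ whenever $W_n>0$. Squaring and dropping the term $-2X_nA_n$ gives
\[
E[W_{n+1}^2]\le E[W_n^2]-2(\phi-\mu)E[W_n]+E[X_n^2]+E[A_n^2].
\]
At most one packet leaves per cycle and each packet leaves at most once, so $\sum_{n<k}E[X_n^2]\le kv(u)$. Sum the inequality over $n<k$, divide by $k$ and let $k\to\infty$. Since $E[W_n]$ is nondecreasing, the corresponding sum $W(u)$ for the limiting set satisfies
\[
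E[W(u)]\le\frac{v(u)+\mu\,\mu(u)\Delta/c}{\phi-\mu}.
\]
Because $\int_H^\infty Hu^{-2}du=1$, we have $Q=\int_0^\infty W(u)u^{-2}du$. Likewise, $\int_0^\infty v(u)u^{-2}du=\mu$ and $\int_0^\infty\mu(u)u^{-2}du=c\lambda$. Therefore
\[
E[Q]\le\frac{\mu(1+\lambda\Delta)}{\phi-\mu}.
\]
The limiting set is thus finite and is reached at a finite $n$, so it defines a stationary solution of the recursion. It is independent of the cycle that follows. The time-average number of packets is then at most $(cE[Q]+\lambda E[C^2]/2)/c=E[Q]+\lambda\Delta$. Little's law gives~(\ref{eq:queue}).
\end{IEEEproof}

\subsection{Grouping the packets}

Fix a plan and a class $i$. The mark of a packet consists of its interval and an independent uniform label. For a set $G$ of marks, define its \emph{mass} by
\[
\mu(G)=c\lambda_iE[H_i;\,\text{mark}\in G].
\]
An \emph{envelope} of $G$ is an interval $J_G$ that contains all the intervals of $G$.

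\begin{lemma}
\label{lem:group}
Suppose that $M=c\lambda_iE[H_i]$ is finite, and let $\delta,\eta\in(0,1)$. The marks can be partitioned into at most $128M/(\delta\eta)$ regular groups and one residual group of mass at most $\eta$. The groups have envelopes such that
\begin{equation}
\sum_{G:\,t\in J_G}\mu(G)\le(1+\delta)\rho_i(t)+\eta\qquad\text{for all }t>0.
\label{eq:group}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We sort marks by one endpoint and break ties by the label. A sorted set can then be cut into consecutive pieces of any prescribed masses.

Put $\delta_j=2^{-j-1}\delta$ and $\eta_j=2^{-j-1}\eta$. Round $j=0,1,\dots$ starts with a set of mass $M_j=8^{-j}M$. If $M_j\le\eta_j$, which eventually happens, that set becomes the residual group, with envelope $(0,\infty)$, and we stop. Otherwise we do the following.
\begin{enumerate}
\item Sort the set by right endpoint and cut it into $\lceil M_j/\eta_j\rceil$ \emph{batches} of equal mass.
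\item Sort each batch by left endpoint and pass its first eighth to round $j+1$.
\item Cut the rest of each batch into $\lceil7/\delta_j\rceil$ consecutive groups of equal mass.
\end{enumerate}
The envelope of such a group is $(a,\beta]$, where $a$ is the infimum of the left endpoints in the group and $\beta$, possibly infinite, is the supremum of the right endpoints in its batch. Round $j$ creates at most $(2M_j/\eta_j)(8/\delta_j)=64\cdot2^{-j}M/(\delta\eta)$ groups. This gives the stated count.

Fix $t$ and a round $j$ before the last. Let $\beta_1\le\beta_2\le\cdots$ be the suprema of its batches, and let $\beta_0=0$. A batch with $\beta_k<t$ contributes nothing to~(\ref{eq:group}). At most one batch has $\beta_{k-1}<t\le\beta_k$, and it contributes at most $\eta_j$.

In each remaining batch all right endpoints are at least $t$, so an interval contains $t$ exactly when its left endpoint is below $t$. Consider the groups of this batch whose envelopes contain $t$. All but the last consist entirely of intervals containing $t$. If there is a last one, the eighth that was passed on also consists entirely of such intervals. The mass of that last group is at most $\delta_j$ times the mass of this eighth. The batches are disjoint, so their last groups contribute at most $\delta_j\rho_i(t)$ in total.

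Now sum over the rounds. The groups consisting entirely of intervals containing $t$ are disjoint and contribute at most $\rho_i(t)$. The other terms, including the residual group, contribute at most $\sum_j(\delta_j\rho_i(t)+\eta_j)\le\delta\rho_i(t)+\eta$.
\end{IEEEproof}

\subsection{Waiting for a long operating period}

A packet that is delivered in an unusually long period must usually have waited for it. This is true even under clairvoyant scheduling.

\begin{lemma}
\label{lem:wait}
Consider a typical class $i$ packet under any scheduler in steady state. Let $Y^*$ be the length of the period in which it is delivered, and let $\eps\in(0,1)$. After adding an independent uniform variable, there is an event $\mathcal E$ with $Pr(\mathcal E\mid T_i)=1-\eps$ and
\begin{equation}
E\Big[\frac{c}{S(Y^*)};\,\mathcal E\Big]\le\frac{2E[D_i]+4\Delta}{\eps}.
\label{eq:wait}
\end{equation}
\end{lemma}

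\begin{IEEEproof}
Put $Z=c/S(Y^*)$, and call period $n$ \emph{$z$-long} if $S(Y_n)<c/z$. Since $Pr(S(Y)<u)\le u$ for every $u$, such periods start at rate at most $1/z$. By the Cauchy--Schwarz inequality, the fraction of time spent in them is at most
\[
c^{-1}\sqrt{E[Y^2]\,c/z}\le\sqrt{2\Delta/z}.
\]
If $Z>z$ and $D_i\le\eps z/2$, then either the packet arrives during a $z$-long period, or one starts within time $\eps z/2$ of its arrival. The channel seen at an arrival is stationary and independent of the packet length. Hence
\[
Pr(Z>z\mid T_i)\le Pr(D_i>\eps z/2\mid T_i)+\sqrt{2\Delta/z}+\eps/2.
\]
Let $\mathcal E$ be the event that $Z$ lies in the lowest $1-\eps$ of its conditional distribution given $T_i$, with the uniform variable used to split atoms. Then
\begin{align*}
Pr(Z>z,\mathcal E\mid T_i)&=\big(Pr(Z>z\mid T_i)-\eps\big)^+\\
&\le Pr(D_i>\eps z/2\mid T_i)+\big(\sqrt{2\Delta/z}-\eps/2\big)^+.
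\end{align*}
Average over $T_i$ and integrate over $z>0$. The two terms give $2E[D_i]/\eps$ and $4\Delta/\eps$.
\end{IEEEproof}

\section{Priority Queueing}
\label{sec:priority}

We now return to $N$ classes. The constants $K_1$ and $K_2$ below are universal.

\subsection{Preemption in case of failure}

\begin{theorem}
\label{th:plan}
Let $\eps\in(0,1)$. For every plan with load at most $1-\eps$ and finite nominal delays, there is an FP scheduler in steady state with
\begin{equation}
E[D_i]\le\frac{K_1N}{\eps^3}\,cE[H_i]+\frac{5\Delta}{\eps},\qquad i=1,\dots,N.
\label{eq:plan}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:group} to each class with $\delta=\eps/4$ and $\eta=\eps/(5N)$. Give each regular group the share $\phi_G=(1+\delta)\mu(G)$ and each residual group the share $\phi_G=\mu(G)+\eta$. For every $t$,
\begin{equation}
\sum_{G:\,t\in J_G}\phi_G\le(1+\delta)^2(1-\eps)+(2+\delta)N\eta
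\le1-\frac\eps2+\frac{9\eps}{20}<1.
\label{eq:shares}
\end{equation}

We next assign to each group a set $U_G\subset[0,1]$ of measure $\phi_G$, so that groups with overlapping envelopes receive disjoint sets. Process the finitely many envelopes in order of their left endpoints. The earlier envelopes that meet $J_G$ all contain a common point just to the right of its left endpoint. By~(\ref{eq:shares}), their sets leave enough room for $U_G$.

The scheduler works as follows.
\begin{enumerate}
\item An arriving packet draws its interval from the plan, conditionally on its class and length, and draws a label. It joins the queue of its group.
\item At the start of each period, a uniform number $\xi\in[0,1]$ is drawn. Group $G$ is active if $\xi\in U_G$.
\item Each active nonempty group selects its waiting packet with the smallest $H$, the oldest in case of a tie. That packet is transmitted in its own age interval, for as long as the channel lasts.
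\end{enumerate}
Active groups have disjoint envelopes. Hence transmissions do not overlap and none is aborted. The first packet of group $G$ is delivered in a cycle with probability $\phi_GS(B)=\phi_G/H$, so Lemma~\ref{lem:queue} applies to every group.

The ratio $\mu(G)/(\phi_G-\mu(G))$ equals $1/\delta$ for a regular group. For the residual group of class $i$ it is at most $\min\{1,M/\eta\}$, where $M=c\lambda_iE[H_i]$. Summing~(\ref{eq:queue}) over the groups of class $i$ gives
\[
\lambda_iE[D_i]\le\frac{128M}{\delta^2\eta}+\frac M\eta+\Big(1+\frac1\delta\Big)\lambda_i\Delta.
\]
This implies~(\ref{eq:plan}) with $K_1=10245$.
\end{IEEEproof}

\subsection{Stability region}

Define the load of the system as
\begin{equation}
\Lambda=\inf_{\text{plans}}\ \sup_{t>0}\ c\sum_{i=1}^N\lambda_i
E\Big[\frac{\one\{B_i-T_i<t\le B_i\}}{S(B_i)}\Big],
\end{equation}
with $\Lambda=\infty$ if no plan exists.

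\begin{theorem}
\label{th:region}
\begin{enumerate}
\item[(a)] The delivery intervals of a causal scheduler in steady state form a plan with load at most $1$. In particular, $\Lambda\le1$.
\item[(b)] If any scheduler in steady state has $E[D_i]<\infty$, then $E[1/S(T_i)]<\infty$.
\item[(c)] If $\Lambda<1$ and $E[1/S(T_i)]<\infty$ for all $i$, some FP scheduler has a steady state with finite mean system times.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) By~(\ref{eq:exchange}), $\rho(t)$ is the expected sum of $1/S(b)$ over the deliveries $(a,b]$ of a typical period that contain $t$. At most one entry of the scheduler's list contains $t$. Given $\mathcal G$, that entry is delivered with probability $S(b)$. Thus $\rho(t)\le1$.

(b) We have $Y^*\ge T_i$, so the left side of~(\ref{eq:wait}) is at least $(1-\eps)cE[1/S(T_i)]$.

(c) Take a plan with load below $1$, and replace $I_i$ by $(0,T_i]$ whenever $H_i>h$. The nominal delays become finite. The load increases by at most $c\sum_i\lambda_iE[1/S(T_i);H_i>h]$, which tends to zero as $h\to\infty$. Theorem~\ref{th:plan} applies for large $h$.
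\end{IEEEproof}

Integrating part (a) against a measure $\Pi$ on the ages gives a useful necessary condition. If a causal scheduler has a steady state, its delivery intervals satisfy
\begin{equation}
c\sum_{i=1}^N\lambda_iE\Big[\frac{\Pi(I_i)}{S(B_i)}\Big]\le\Pi\big((0,\infty)\big).
\label{eq:price}
\end{equation}

\subsection{Achievable system times}

The next lemma converts a scheduler into a plan with small nominal delays. We state it with a speedup for later use.

\begin{lemma}
\label{lem:transfer}
Consider any scheduler in steady state with finite mean system times $E[D_i^*]$. Suppose that each packet is given an age interval of length $T/\sigma$ ending at some $B'\le Y^*$. Suppose also that these intervals form a plan with load at most $1/\theta$ at the rates $\lambda_i$.

Then, for every $\eps\in(0,1)$, the system with speedup $\sigma$ and rates $(1-\eps)\theta\lambda_i$ has a plan with
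\begin{equation}
\sup_t\rho(t)\le1-\frac\eps2,\qquad cE[H_i]\le\frac{8E[D_i^*]+16\Delta}{\eps}\quad(i=1,\dots,N).
\label{eq:lp}
\end{equation}
For any plan satisfying~(\ref{eq:lp}), the FP scheduler of Theorem~\ref{th:plan} has
\begin{equation}
E[D_i]\le\frac{K_2N}{\eps^4}\,\big(E[D_i^*]+\Delta\big),\qquad i=1,\dots,N.
\label{eq:main}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:wait} with $\eps/2$, and condition the given plan on $\mathcal E$. Since $Pr(\mathcal E\mid T_i)$ is constant, the length distributions are unchanged. The load at the new rates is at most $(1-\eps)/(1-\eps/2)\le1-\eps/2$. As $1/S(B')\le1/S(Y^*)$ and $Pr(\mathcal E)\ge1/2$, inequality~(\ref{eq:wait}) gives the nominal delays in~(\ref{eq:lp}). Theorem~\ref{th:plan} with $\eps/2$ gives~(\ref{eq:main}) with $K_2=129K_1$.
\end{IEEEproof}

\begin{theorem}
\label{th:causal}
Suppose that a causal scheduler in steady state has finite mean system times $E[D_i^*]$ at the rates $\lambda_i$, and let $\eps\in(0,1)$. On the same link, at the rates $(1-\eps)\lambda_i$, the constraints~(\ref{eq:lp}) are feasible. Every solution gives an FP scheduler satisfying~(\ref{eq:main}).
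\end{theorem}

\begin{IEEEproof}
Give each packet its own delivery interval. By Theorem~\ref{th:region}(a), Lemma~\ref{lem:transfer} applies with $\sigma=\theta=1$.
\end{IEEEproof}

The constraints~(\ref{eq:lp}) are linear in the distributions of $(T_i,B_i)$ and involve no queue states. A designer can substitute delay targets for $E[D_i^*]$. If the constraints are infeasible, no causal scheduler meets the targets at the original rates. Otherwise the targets are met at the reduced rates in the sense of~(\ref{eq:main}).

The term $\Delta$ can often be absorbed. A packet that arrives during an interruption must wait for its end, so $E[D_i^*]\ge E[R^2]/(2c)$. If $E[Y^2]\le\beta E[R^2]$, then $\Delta\le2(1+\beta)E[D_i^*]$. This condition is unchanged when both periods are multiplied by the same factor. The resulting multiplicative guarantee is therefore uniform between the dynamic and the quasi-static regimes compared in~\cite{azarfar}.

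\subsection{Case Study: Exponential and Two-Valued Operating Periods}

Let $Y$ be exponential with rate $\alpha$ and independent of $R$. With $\Pi(dt)=\alpha e^{-\alpha t}dt$, condition~(\ref{eq:price}) becomes $c\sum_i\lambda_iE[e^{\alpha T_i}-1]\le1$, whatever the plan. Up to its boundary, this is the classical stability condition of FCFS service~\cite{gaver,skiani}. Scheduling cannot increase the capacity of a memoryless channel.

Now let $Y$ equal $1$ or $3$ with equal probability, and let $T_1=2$ and $T_2=1$. If class~1 is always backlogged and has strict priority, it delivers $1/2$ packet per cycle and class~2 delivers nothing. The plan $I_2=(0,1]$, $I_1=(1,3]$ has load $\max\{2c\lambda_1,c\lambda_2\}$. It supports all rates with $c\lambda_1<1/2$ and $c\lambda_2<1$. Here, letting the priority depend on the age adds a full packet per cycle for class~2 without lowering the capacity of class~1.

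\section{Comparison with Clairvoyant Scheduling}
\label{sec:foresight}

A clairvoyant scheduler models perfect prediction of the primary users. It need never lose a transmission, and it can pack each period knowing its length. We now ask how much link speed replaces this knowledge.

\subsection{Speed as a substitute for foresight}

For $\sigma>1$, let $g=g(\sigma)$ be the unique positive solution of
\begin{equation}
\frac{(1+g)^{1+g}}{g^g}=\sigma.
\label{eq:g}
\end{equation}
For $3\le\sigma\le4$, also define
\begin{equation}
\gamma(\sigma)=\frac1{\sigma-1}\Big(1+\frac{\ln(\sigma-1)}{\ln\sigma}+\frac1{\sigma-1}\Big).
\end{equation}
We have $g(4)=1$ and $\gamma(3.15)<0.992$.

\begin{theorem}
\label{th:speed}
Suppose that a clairvoyant scheduler in steady state has finite mean system times $E[D_i^*]$ at the rates $\lambda_i$. Let either $\sigma>1$ and $\theta=g(\sigma)$, or $3\le\sigma\le4$ and $\theta=1/\gamma(\sigma)$. Then, for every $\eps\in(0,1)$, an FP scheduler with speedup $\sigma$ satisfies~(\ref{eq:main}) at the rates $(1-\eps)\theta\lambda_i$.

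In particular, with speedup $3.15$ and the original rates, an FP scheduler has $E[D_i]\le KN(E[D_i^*]+\Delta)$ for all $i$, where $K$ is universal.
\end{theorem}

\begin{IEEEproof}
For each period of length $y$, draw a number $V\in[y/\sigma,y]$ from a distribution depending on $y$. Compress the clairvoyant deliveries of that period by the map $s\mapsto V-(y-s)/\sigma$. Their images are disjoint, have the required lengths, and lie in $(V-y/\sigma,V]$. The distribution of these images is a plan. By~(\ref{eq:exchange}), its load at age $t$ is at most
\begin{equation}
\Gamma(t)=E\Big[\frac{\one\{V-Y/\sigma<t\le V\}}{S(V)}\Big].
\end{equation}
By Lemma~\ref{lem:transfer}, it suffices to choose $V$ so that $\Gamma(t)\le1/\theta$ for all $t$. The last assertion then follows with $\eps=1-\gamma(3.15)$. The resulting scheduler is causal because it uses only the distribution of the images.

\emph{First choice of $V$.} Put $r=1+1/g$ and $\kappa=r^g$. Equation~(\ref{eq:g}) says that $\kappa=\sigma(1-1/r)$. Let $\ln V$ be uniform on $[\ln(y/\kappa),\ln y]$. Then $y/\sigma\le(1-1/r)V$, so $V-y/\sigma\ge V/r$. Integrating only over $v$ with $S(v)>0$, we obtain
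\[
\Gamma(t)\le\frac1{\ln\kappa}\int_t^{rt}\frac{Pr(Y\ge v)}{S(v)}\,\frac{dv}v\le\frac{\ln r}{\ln\kappa}=\frac1g.
\]

\emph{Second choice of $V$.} Let $3\le\sigma\le4$. Give $V$ a density proportional to $S(v)$ on $[y/\sigma,y]$. Let $\bar S(y)$ be the average of $S$ over this interval, and put $\nu(dy)=Pr(Y\in dy)/\bar S(y)$. Fix $t$, and write $x=\ln(y/t)$ and $L=\ln\sigma$. The set of $v\in[y/\sigma,y]$ with $v-y/\sigma<t\le v$ has length at most $\min\{t,\,y/\sigma,\,(y-t)^+\}$. Hence
\begin{equation}
\Gamma(t)\le\frac{\Phi}{\sigma-1},\qquad \Phi=\int f(x)^2\,\nu(dy),\qquad
f(x)^2=\min\{\sigma e^{-x},\,1,\,\sigma(1-e^{-x})^+\},
\label{eq:Phi}
\end{equation}
with $f\ge0$. We must bound $\Phi$ uniformly over the distribution of $Y$.

We have $\bar S(y)=E[k(y,Y)]$, where $k(y,y')=1$ for $y'\ge y$ and $k(y,y')=(\sigma y'/y-1)^+/(\sigma-1)$ for $y'<y$. With $x'=\ln(y'/t)$ and $d=|x-x'|$,
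\begin{equation}
k(y,y')\,k(y',y)=\frac{(e^{L-d}-1)^+}{e^L-1}\ge\big((1-d/L)^+\big)^2.
\label{eq:triangle}
\end{equation}
The inequality holds because $(e^z-1)/z^2$ decreases on $(0,\ln4]$. Indeed, its derivative has the sign of $z-2(1-e^{-z})$, a convex function that vanishes at $0$ and is negative at $\ln4$.

Insert $1=\int k(y,y')\bar S(y')\nu(dy')/\bar S(y)$ into the integral defining $\Phi$. Average the result with its copy under the exchange of $y$ and $y'$. The inequality of arithmetic and geometric means and~(\ref{eq:triangle}) give
\begin{align}
\Phi&=\iint f(x)^2\,k(y,y')\,\frac{\bar S(y')}{\bar S(y)}\,\nu(dy)\,\nu(dy')\nonumber\\
&\ge\iint f(x)f(x')\Big(1-\frac{|x-x'|}L\Big)^+\nu(dy)\,\nu(dy')
=\frac1L\int_{-\infty}^\infty F(z)^2\,dz,
\label{eq:square}
\end{align}
where $F(z)=\int\one\{z\le x<z+L\}f(x)\,\nu(dy)$.

Suppose that $\psi\ge0$ satisfies
\begin{equation}
\frac1L\int_{x-L}^x\psi(z)\,dz\ge f(x)\qquad\text{for all }x.
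\label{eq:psi}
\end{equation}
Then the Cauchy--Schwarz inequality and~(\ref{eq:square}) give
\[
\Phi\le\frac1L\int\psi F\le\Big(\frac1L\int\psi^2\Big)^{1/2}\Phi^{1/2}.
\]
Thus $\Phi\le L^{-1}\int\psi^2$ if $\Phi$ is finite. In general, apply the same argument to $f\,\one\{\bar S(y)\ge1/n\}$, for which $\Phi\le n$, and let $n\to\infty$.

Put $x_0=\ln(\sigma/(\sigma-1))$. Take $\psi=1$ on $(x_0-L,L]$, $\psi=\sigma^{-n/2}$ on $(nL,(n+1)L]$ for $n\ge1$, and $\psi=0$ elsewhere. Since $f=0$ for $x<0$, there are three ranges in which to check~(\ref{eq:psi}).
\begin{itemize}
\item On $[0,x_0]$, the left side is $1-(x_0-x)/L$. Here $f$ is concave, with $f(x_0)=1$ and left derivative $(\sigma-1)/2\ge1/L$ at $x_0$.
\item On $[x_0,L]$, both sides equal $1$.
\item On $[L,\infty)$, the left side is the linear interpolation of the convex function $f(x)=\sqrt\sigma e^{-x/2}$ between the points $nL$.
\end{itemize}
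Finally, $L^{-1}\int\psi^2=2-x_0/L+1/(\sigma-1)$. Substitution into~(\ref{eq:Phi}) gives $\Gamma(t)\le\gamma(\sigma)$.
\end{IEEEproof}

\subsection{Limits of causal scheduling}

Let $\theta^*(\sigma)$ be the supremum of the $\theta\ge0$ with the following property: whenever a clairvoyant scheduler has finite mean system times at the rates $\lambda_i$, so does some causal scheduler with speedup $\sigma$ at the rates $\theta\lambda_i$. The property must hold for all distributions allowed by the model.

\begin{theorem}
\label{th:limits}
For every $\sigma>1$,
\begin{equation}
g(\sigma)\le\theta^*(\sigma)\le\min\Big\{e\,g(\sigma),\ \frac{\ln\sigma}{\ln(\sigma/(\sigma-1))}\Big\}.
\end{equation}
Consequently $\theta^*(\sigma)<1$ for $\sigma<(1+e)^{1+1/e}/e=2.217\ldots$, and
\begin{equation}
\theta^*(1)=0,\qquad\theta^*(1+\delta)\sim\frac{\delta}{\ln(1/\delta)}\quad\text{as }\delta\downarrow0.
\end{equation}
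\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem~\ref{th:speed}. For each upper bound we use one class, $R=1$, and $1\le Y\le y_{\max}$. The packet length has the distribution of $\tau(Y)$, where $\tau(y)\le y$ takes finitely many values, and $c\lambda<1$. A clairvoyant scheduler keeps one queue per length and sends a packet of length $\tau(Y_n)$ in period $n$. Its mean system time is finite by Lemma~\ref{lem:queue} with $H=1$.

Suppose that a causal scheduler with speedup $\sigma$ has a steady state at rate $\theta\lambda$. We apply~(\ref{eq:price}) with $\Pi(dt)=dt/\max\{t,1\}$ on $(0,y_{\max}]$, whose mass is $1+\ln y_{\max}$. An interval $I=(a,b]$ of length $\ell\ge1$ in this range has $\Pi(I)=\ln(b/a)$ if $a\ge1$, and $\Pi(I)\ge\ln\ell$ if $a<1$.

\emph{First upper bound.} Put $r=1+1/g$ and $\alpha=(r-1)/\ln r$. Let $S(t)=t^{-\alpha}$ on $[1,y_{\max}]$. Fix $q>1$, let $\tau$ round down to a power of $q$, and let $c\lambda=1/q$. Define
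\[
m=\min_{x>1}\frac{\ln x}{(1-1/x)^\alpha}.
\]
The derivative of this function has the sign of $(x-1)/\ln x-\alpha$, so the minimum is at $x=r$. For $\ell\ge e^m$ we have $\Pi(I)/S(b)\ge m\ell^\alpha$. If $a\ge1$, this follows by taking $x=b/a$, and if $a<1$, it follows from $b\ge\ell$. Thus~(\ref{eq:price}) gives
\[
1+\ln y_{\max}\ge\frac{\theta m}{q(q\sigma)^\alpha}\,E[Y^\alpha;\,Y\ge q\sigma e^m]
=\frac{\theta m}{q(q\sigma)^\alpha}\big(\alpha\ln y_{\max}-O(1)\big).
\]
Let $y_{\max}\to\infty$ and then $q\downarrow1$. Using $\sigma(1-1/r)=r^g$ and $\alpha\ln r=1/g$, we obtain
\[
\theta^*(\sigma)\le\frac{\sigma^\alpha}{\alpha m}=\frac{r^{g\alpha}}{\alpha\ln r}=e\,g.
\]

\emph{Second upper bound.} Now put $m=\ln(\sigma/(\sigma-1))$. Fix $q>\sigma$, and take $p>0$ so small that $pq<1$ and $pq\sigma m<1$. Let $Y$ take the values $q^k$, $0\le k\le J$, with $S(q^k)=p^k$. Let $\tau(y)=y$ and $c\lambda=1-p$.

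Consider $\ell=q^k/\sigma\ge e^m$. Since $\ell>q^{k-1}$, we have $b\in(q^{j-1},q^j]$ and $S(b)=p^j$ for some $j\ge k$. If $a<1$ or $j=k$, then $\Pi(I)\ge m$. Otherwise,
\[
\Pi(I)\ge\ell/b\ge q^{k-j}/\sigma\ge mp^{j-k}.
\]
In every case $\Pi(I)/S(b)\ge mp^{-k}$. Since $Pr(Y=q^k)\ge(1-p)p^k$, condition~(\ref{eq:price}) gives
\[
1+J\ln q\ge\theta(1-p)^2m\,\big(J-O(1)\big).
\]
Letting $J\to\infty$, $p\downarrow0$ and $q\downarrow\sigma$ proves the second bound.

The function $g$ is increasing, and $g(\sigma)=1/e$ at $\sigma=(1+e)^{1+1/e}/e$. As $\sigma=1+\delta\downarrow1$, equation~(\ref{eq:g}) gives $g\ln(1/g)\sim\delta$, and hence $g\sim\delta/\ln(1/\delta)$. The second upper bound has the same asymptotics. Finally, a faster link can imitate a slower one, so $\theta^*$ is nondecreasing and $\theta^*(1)=0$.
\end{IEEEproof}

\subsection{Non-preemptive scheduling}

Theorem~\ref{th:speed} depends on the freedom to put a failed packet back in the queue. Without it, no choice of order or idle times gives a similar result. This includes FCFS service, to which all four disciplines of~\cite{azarfar} reduce when there is one class.

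\begin{theorem}
\label{th:non}
For every $\sigma\ge1$ and $\theta>0$, there is a single-class system with finitely many packet lengths in which a clairvoyant scheduler has finite mean system time at rate $\lambda$, but no non-preemptive scheduler with speedup $\sigma$ has a steady state at rate $\theta\lambda$.
\end{theorem}

\begin{IEEEproof}
Let $R=1$ and $S(t)=t^{-3}$ for $t\ge1$. For $j=1,\dots,J$, let packets of length $2^j$ arrive at a mean rate of
\[
\tfrac12Pr(2^j\le Y<2^{j+1})=\tfrac7{16}\,8^{-j}
\]
per cycle. A clairvoyant scheduler sends one of them in each period with $2^j\le Y<2^{j+1}$. Its mean system time is finite by Lemma~\ref{lem:queue}.

Suppose that a non-preemptive scheduler with speedup $\sigma$ has a steady state at $\theta$ times these rates. Put $a=7\theta/(16\sigma^3)$, and choose $k\ge2$ with $(k-1)^2\ge1/a$. Fix $j$ with $\ell=2^j/\sigma\ge2$. Packets of this length are delivered at rate $a\ell^{-3}$ per cycle. Deliveries ending after age $k\ell$ lie beyond age $(k-1)\ell$, so their rate is at most
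\[
\frac{E[(Y-(k-1)\ell)^+]}{\ell}=\frac1{2(k-1)^2\ell^3}\le\frac a{2\ell^3}.
\]

For an attempt ending at $b\le k\ell$,
\[
\frac{S(b)}{S(b-\ell)}=\Big(\frac{\max\{1,b-\ell\}}b\Big)^3\le1-\frac1k.
\]
Let $w$ be the rate per cycle of packets of length $\ell$ whose first attempt fails. By causality, successful first attempts ending by age $k\ell$ have rate at most $(k-1)w$. Deliveries at a later attempt have rate $w$. Therefore $kw\ge a/(2\ell^3)$.

Let $\pi_j$ be the probability that a period starts with the link held by a failed packet of length $\ell$. Given this event, the packet is delivered in that period with probability at most $S(\ell)=\ell^{-3}$. Thus $w\le\pi_j\ell^{-3}$, and so $\pi_j\ge a/(2k)$. This bound does not depend on $j$ or $J$. Only one packet can hold the link, so $\sum_j\pi_j\le1$. This is impossible for large $J$.
\end{IEEEproof}

\section{Non-Homogeneous Channels}
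\label{sec:types}

Suppose that each period has a type $\omega\in\{1,\dots,\Omega\}$, observed at its start, and a service rate $v_\omega$. The triples $(\omega_n,Y_n,R_n)$ are i.i.d. Put $S_\omega(t)=Pr(\omega_n=\omega,\,Y_n\ge t)$. A plan now gives each packet a type and an interval of length $T/v_\omega$, with $H=1/S_\omega(B)$. Its load is the supremum over both types and ages. A causal scheduler has one list per type, and $\mathcal G$ is independent of $(\omega_n,Y_n)$.

Theorems~\ref{th:plan}--\ref{th:speed} remain valid with two changes. In Theorem~\ref{th:region}, $S(T_i)$ is replaced by $\max_\omega S_\omega(T_i/v_\omega)$. In Theorems~\ref{th:causal} and~\ref{th:speed}, the delay bounds, including the one in~(\ref{eq:lp}), are multiplied by $\Omega$.

To see this, carry out the grouping and the assignment of the sets $U_G$ separately for each type. Groups of different types never conflict, and the masses of a class add up to $c\lambda_iE[H_i]$. This proves Theorem~\ref{th:plan}. The load bounds in Theorems~\ref{th:region}(a) and~\ref{th:speed} hold for each type, because the probability of the type cancels. In Theorem~\ref{th:region}(c), a replaced packet is sent to the type attaining the maximum. Finally, $Pr(S_{\omega_n}(Y_n)<u)\le\Omega u$. The proof of Lemma~\ref{lem:wait} therefore applies to $Z=c/(\Omega S_{\omega^*}(Y^*))$, where $\omega^*$ is the type of the delivery period. This accounts for the factor $\Omega$.

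\section{Conclusion and Future Work}
\label{sec:conclusion}

For Poisson traffic and i.i.d.\ channel cycles of finite variance, scheduling under service repeat reduces to sharing the ages of the channel among the packets. This reduction gives the stability region up to its boundary and the achievable class delays in the approximate sense of~(\ref{eq:main}). Failures are the only preemption points needed to attain them. With this form of preemption, a link $3.15$ times faster carries any traffic that perfect prediction could carry with finite mean delays. Without it, no fixed speedup suffices.

Several gaps remain. Our delay constants are large, and we do not claim that the factor $N\eps^{-4}$ or the additive term $\Delta$ is best possible. The smallest speedup that always carries the full clairvoyant load lies between $2.217$ and $3.15$, and we have not determined it. Our schedulers also use the distributions of the traffic and the channel. It would be useful to obtain the same guarantees while learning them.

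\end{document}
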